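# Ensemble and Multiple Kernel Regressors: A Sharp 4/3 Law for Translation-Invariant Kernels and Uniform Random Inputs on a Torus

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Tanaka et al. gave a condition under which the ensemble kernel regressor is at least as accurate as the multiple kernel regressor. In this paper, we determine how much training data such an advantage can be worth. We consider continuous translation-invariant kernels on a torus, fixed positive weights, a true function belonging to all the reproducing kernel Hilbert spaces, and noise-free data at independent uniform inputs. Errors are expected squared norms in the space of the combined kernel. We prove that $O(\ell^{4/3}\log^3\ell)$ samples suffice for the multiple kernel regressor to attain the error of the ensemble with $\ell$ samples, up to a factor depending on the smallest weight and any fixed additive tolerance in the relative error. The implied constant depends only on the tolerance and the number of kernels. Explicit pairs of kernels on the circle, for which the two errors have convergence exponents 4 and 3, show that $4/3$ cannot be lowered. We also show that the law fails on the Boolean cube and without translation invariance.

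***key words:*** *ensemble kernel regressor, multiple kernel regressor, sample complexity, kernel quadrature, spread families*

## 1. Introduction

Several kernels can be used for regression by averaging the individual regressors, which gives the ensemble kernel regressor, or by averaging the kernels, which gives the multiple kernel regressor. Tanaka et al. [1], extending [2], compared the two with the same weights in the reproducing kernel Hilbert space (RKHS) of the averaged kernel. They showed that the ensemble is never worse on noise-free data under an invariant metric condition on the true function. Later, the multiple kernel regressor with a 2-norm criterion was identified with the regressor of the summed kernel [3]. Hypothesis classes of ensembles were studied in [4]. These results do not tell whether the advantage of the ensemble can change a convergence rate, or how many additional samples compensate for it.

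In this paper, we answer both questions for translation-invariant kernels on a torus with independent uniform inputs. As in [1], the data are noise-free, the weights are fixed and positive, and the true function lies in every RKHS. We construct two kernels satisfying the invariant metric condition for which the expected error with $\ell$ samples is $O(\ell^{-4}\log\ell)$ for the ensemble and at least of order $\ell^{-3}$ for the multiple kernel regressor. Our main result is that no family of translation-invariant kernels gives a larger power: at any fixed relative accuracy, $O(\ell^{4/3}\log^3\ell)$ samples compensate for the advantage, up to a weight-dependent factor in the error. This bound needs neither the invariant metric condition nor any regularity of the spectra. Moreover, the ratio of the convergence exponents is at most $4/3$ for all weights outside one hyperplane. On that hyperplane we prove only the bound $5/3$ for this ratio.

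The main step is a lower bound for kernel quadrature. Bach [5] showed that a number of random nodes equal to the effective dimension, up to a logarithm, suffices for accurate quadrature. His lower bound concerns the worst case over a class of integrals, whereas we need one for a single integral. Such bounds are known for structured kernels, such as sums of squares and kernels with monotone spectra [6], [7], and they hold for all nodes. They cannot extend in that form to arbitrary spectra, since two well-placed nodes may be exact. We show that, for every spectrum, random nodes need the $3/4$ power of the effective dimension, up to logarithms. To the best of our knowledge, this bound is new. Its proof uses the spread lemma [8], [9] in the manner of [10], and a reweighting lemma of the type in [11]. The extremal example is based on antithetic sampling [13].

## 2. Mathematical Preliminaries for Translation-Invariant Kernels and Spread Families

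In this section, we fix the notation and quote two tools. Let $\mathbf T^d=(\mathbf R/\mathbf Z)^d$ and $\chi_\xi(x)=\exp(2\pi\mathrm i\,\xi\cdot x)$ for $\xi\in\mathbf Z^d$. Fourier coefficients are denoted by $\hat f(\xi)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Definition 1:** A translation-invariant kernel on $\mathbf T^d$ is a function
$$K(x,y)=\sum_{\xi\in\mathbf Z^d}s(\xi)\chi_\xi(x-y),$$
where the spectrum $s$ is non-negative, even and summable.

The RKHS $\mathcal H_K$ consists of the continuous functions whose Fourier coefficients vanish where $s$ does and for which
$$\|f\|_{\mathcal H_K}^2=\sum_{s(\xi)>0}|\hat f(\xi)|^2/s(\xi)$$
is finite. We allow complex-valued functions. For a finite set $X$, let $P_{K,X}$ be the orthogonal projector onto the span of $K(\cdot,x)$, $x\in X$. Its null space consists of the functions vanishing on $X$.

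**Theorem 1:** [5] Let $K$ have spectrum $s$. Let $\tau>0$, $0<\delta<1$ and $B\ge2$, and suppose that $\sum_\xi\min\{1,s(\xi)/\tau\}\le B$. If $X$ consists of $N\ge CB\log(B/\delta)$ independent uniform points, then with probability at least $1-\delta$,
$$s(\xi)^2\,\|\chi_\xi-P_{K,X}\chi_\xi\|_{\mathcal H_K}^2\le4\tau$$
for every $\xi$ with $s(\xi)>0$.

This is the quadrature upper bound of [5], applied to the real and imaginary parts of $\chi_\xi$. The sampling density prescribed there is uniform for a translation-invariant kernel, and the degrees of freedom $\sum s/(s+\tau)$ are at most $B$. Zeros of $s$ are harmless, since the worst-case error of a quadrature rule is monotone in $s$.

**Definition 2:** A non-empty family $\mathcal F$ of subsets of a finite set is $r$-spread if every set $J$ is contained in at most $r^{-|J|}|\mathcal F|$ members of $\mathcal F$.

**Theorem 2:** [8], [9], [10, Theorem 4] There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be an $r$-spread family of sets of size at most $m$, where $m\geq1$. Let $W$ contain each point of the ground set independently with probability $q\ge C_0\log(2m)/r$. Then $W$ contains a member of $\mathcal F$ with probability at least $1/2$.

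## 3. Formulation of the Problem and a Known Result

Let $K_1,\dots,K_n$ be kernels, and let
$$K_u=\sum_{p=1}^n\alpha_pK_p,\qquad \alpha_p>0,\quad\sum_{p=1}^n\alpha_p=1,\quad\alpha_*=\min_p\alpha_p .$$
We write $\|\cdot\|_p$, $P_p$ and $\|\cdot\|_u$, $P_u$ for the corresponding norms and projectors, omitting the input set $X$. The true function $f$ belongs to $L=\bigcap_p\mathcal H_{K_p}$. Following [1], the generalization errors of the multiple and the ensemble kernel regressors are
$$E_m=\|f-P_uf\|_u^2,\qquad E_e=\Big\|f-\sum_{p}\alpha_pP_pf\Big\|_u^2 .$$
We also put $E_p=\|f-P_pf\|_u^2$.

**Theorem 3:** [1] For every $f\in L$ and every $X$,
$$E_e\le\sum_p\alpha_p\|f-P_pf\|_p^2. \tag{1}$$
Moreover, $E_e\le E_m$ holds if
$$\|f\|_1=\dots=\|f\|_n=\|f\|_u. \tag{2}$$

Equation (2) is the invariant metric condition in the form used by the proof in [1, Eq. (34)]. We regard its last equality as part of the hypothesis. All our examples satisfy Eq. (2).

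Let $\mathcal E_m(\ell)$, $\mathcal E_e(\ell)$ and $\mathcal E_p(\ell)$ be the expectations of the errors when $X$ consists of $\ell$ independent uniform points. Until the end of Sect. 6.1, the kernels are translation-invariant on $\mathbf T^d$, with spectra $s_p$ and $s_u=\sum_p\alpha_ps_p$.

Let $\Xi$ be the set of frequencies at which all $s_p$ are positive. For $\xi\in\Xi$ and each subscript $\bullet\in\{m,e,1,\dots,n\}$, let $R_\bullet(\xi,\ell)$ be the value of $\mathcal E_\bullet(\ell)$ for the true function $s_u(\xi)^{1/2}\chi_\xi$. This function has unit norm in $\mathcal H_{K_u}$, so $R_m\le1$.

**Lemma 1:** For every $f\in L$,
$$\mathcal E_\bullet(\ell)=\sum_{\xi\in\Xi}\frac{|\hat f(\xi)|^2}{s_u(\xi)}R_\bullet(\xi,\ell).$$

**Proof** Write $E_\bullet=\|T_Xf\|_u^2$. The operator $T_X$ is linear and bounded, uniformly in $X$, for the norm $\sum_p\|\cdot\|_p$ on $L$. Translating both $f$ and $X$ preserves the error, and the law of $X$ is translation-invariant. Thus $\mathcal E_\bullet(\ell)=\mathbb E\|T_Xf(\cdot-z)\|_u^2$ for every $z$. Expanding $f(\cdot-z)$ in its Fourier series and integrating over $z$ removes the cross terms. □

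## 4. Lower Bound for Quadrature with Random Nodes

In this section, we show that random nodes cannot integrate accurately when the effective dimension is much larger than $\ell^{4/3}$. An accurate rule would require one feature vector to be very close to the span of the others. We trace such an event to at most two other nodes and then estimate its probability.

Let $D\ge10^{10}$ and $2\le\ell\le D$, and put $\Lambda=\log D$ and $\rho=\ell/D$. Let $\nu$ be a finitely supported probability measure on $\mathbf Z^d\setminus\{0\}$ with $\nu(\xi)\le1/D$ for all $\xi$. Define
$$\phi_x(\xi)=\chi_\xi(x),\qquad k(x)=\sum_\xi\nu(\xi)\chi_\xi(x).$$
Each $\phi_x$ is a unit vector in $L^2(\nu)$.

In order to apply Theorem 2, we first work on the grid $\Omega=(Q^{-1}\mathbf Z/\mathbf Z)^d$ with its uniform probability measure $\mu$. Here $Q$ is any integer with $Q\ge D^3\max_{\nu(\xi)>0}\|\xi\|_\infty$. The trigonometric polynomials integrated below then have the same means on $\Omega$ as on $\mathbf T^d$. In particular,
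$$|k|\le1,\qquad\int k\,d\mu=0,\qquad\int|k|^2d\mu\le1/D. \tag{3}$$

The first lemma uses the classical induction for counting edges in a cube (cf. [12]).

**Lemma 2:** Let $S\subset\mathbf Z^d\setminus\{0\}$ be finite and non-empty. There are at most $|S|\log_2|S|$ pairs $(\xi,q\xi)\in S^2$ with $q$ prime.

**Proof** We use induction on $|S|$, and may assume that there is such a pair $(\xi_0,q_0\xi_0)$. Let $v(\xi)$ be the largest $j$ with $\xi\in q_0^j\mathbf Z^d$. Split $S$ according to whether $v(\xi)\le v(\xi_0)$. Both parts are non-empty; let their sizes be $a\le b$. Multiplication by a prime other than $q_0$ preserves $v$, so the pairs joining the parts form a matching. The total is therefore at most $a\log_2a+b\log_2b+a\le(a+b)\log_2(a+b)$. □

Let $T(\eta)$ be the set of $a\in\Omega$ for which there are complex numbers $\omega_1,\omega_2$ of modulus one with
$$\nu\big\{\min(|\phi_a-\omega_1|,|\phi_a-\omega_2|)>\eta\big\}\le1/16 .$$

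**Lemma 3:** If $1/D\le\eta\le1/32$, then $\mu(T(\eta))\le C\eta\Lambda^2/D$.

**Proof** Put $J=1/(16\eta)\in[2,D]$ and $F(x)=|k(x)|^2+|k(2x)|^2$. Let $a\in T(\eta)$. Assign each $\xi$ to whichever of $\omega_1,\omega_2$ is nearer to $\phi_a(\xi)$, and let $m_1,m_2$ be the resulting masses. For positive integers $j\le2J$,
$$|k(ja)-m_1\omega_1^j-m_2\omega_2^j|\le j\eta+1/8\le1/4 .$$
If $|\omega|=1$, one of $\omega,\omega^2$ has argument in $[-2\pi/3,2\pi/3]$. Hence one of $|m_1+m_2\omega|$ and $|m_1+m_2\omega^2|$ is at least $1/2$. Taking $\omega=(\omega_2/\omega_1)^j$ gives $F(ja)\ge1/16$ for $1\le j\le J$.

Let $q$ run over the $\pi(J)$ primes up to $J$. We obtain
$$\frac{\pi(J)}{256}\,\mu(T(\eta))\le\sum_q\int F(x)F(qx)\,d\mu(x)=\sum_q\sum_\xi\hat F(\xi)\hat F(q\xi). \tag{4}$$
The coefficients $\hat F$ are even and non-negative, have sum 2, and are at most $2/D$. The terms with $\xi=0$ contribute at most $4\pi(J)/D^2$. The same bound holds for the terms in which one factor is at most $D^{-2}$.

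For the remaining terms, let $S_t=\{\xi\ne0:\hat F(\xi)>\max(t,D^{-2})\}$, so that $|S_t|\le2D^2$. Bound the larger factor by $2/D$ and write the smaller one as an integral over its level sets. By Lemma 2, these terms contribute at most
$$\frac2D\int_0^\infty|S_t|\log_2(2D^2)\,dt\le\frac{C\Lambda}{D}.$$
Thus Eq. (4) gives $\mu(T(\eta))\le C/D^2+C\Lambda/(D\pi(J))$. Chebyshev's estimate $\pi(J)\ge J/(C\log J)$ finishes the proof. □

The next lemma is a form of the leverage score reweighting of [11]. We include a proof.

**Lemma 4:** Let $U\subset L^2(\nu)$ be a subspace of dimension at most 3. There is a function $w$ with $0\le w\le1$ and $\nu\{w<1\}\le1/32$ such that
$$w(\xi)|h(\xi)|^2\le96\,\|h\|_{L^2(w\nu)}^2$$
for all $h\in U$ and all $\xi$ in the support of $\nu$.

**Proof** Write the elements of $U$ as $\boldsymbol a^*\boldsymbol v(\xi)$ with $\boldsymbol a,\boldsymbol v(\xi)\in\mathbf C^3$. Let $\vartheta(t)=\int_0^t\min(1,96/t')\,dt'$. For $\gamma>0$, the function
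$$\sum_\xi\nu(\xi)\,\vartheta(\boldsymbol v^*\Sigma\boldsymbol v)+\gamma\operatorname{tr}\Sigma-\log\det\Sigma$$
attains a minimum over positive definite Hermitian matrices $\Sigma$, since it tends to infinity when an eigenvalue tends to $0$ or $\infty$. At a minimizer, with $w=\vartheta'(\boldsymbol v^*\Sigma\boldsymbol v)$,
$$\Sigma^{-1}=\gamma I_3+\sum_\xi\nu w\,\boldsymbol v\boldsymbol v^* .$$
Multiplying by $\Sigma$ and taking the trace gives $\sum\nu\min(\boldsymbol v^*\Sigma\boldsymbol v,96)\le3$. Hence $\nu\{w<1\}\le1/32$. By the Schwarz inequality,
$$w|\boldsymbol a^*\boldsymbol v|^2\le96\,\boldsymbol a^*\Sigma^{-1}\boldsymbol a=96\big(\gamma|\boldsymbol a|^2+\|\boldsymbol a^*\boldsymbol v\|_{L^2(w\nu)}^2\big).$$
Since the support is finite, a limit point of $w$ as $\gamma\to0$ has both required properties. □

For $Y\subset\Omega$, let $\Delta(Y)$ be the distance in $L^2(\nu)$ from $\phi_0=1$ to the span of $\{\phi_y:y\in Y\}$. Put $M=D/5000$. Let $W,W'$ be independent random subsets of $\Omega$, each containing every point independently with probability $M/|\Omega|$.

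**Definition 3:** A set $I\subset\Omega$ is *$\eta$-heavy* if $\Pr\{\Delta(I\cup W)<\eta\}\ge1/2$. It is *weakly $\eta$-heavy* if $\Pr\{\Delta(I\cup W\cup W')<\eta\}\ge1/4$.

Heavy sets are weakly heavy. Let $B_1(\eta)$ be the set of $a$ for which $\{a\}$ is weakly $\eta$-heavy. Let $B_2(\eta)$ be the set of pairs $(a,b)$ for which $\{a,b\}$ is $\eta$-heavy and $a,b\notin B_1(\eta)$. Put $\eta_0=10^{-5}$.

**Lemma 5:** If $1/D\le\eta\le\eta_0$, the empty set is not weakly $\eta$-heavy, and
$$\mu(B_1(\eta))\le\frac{C\Lambda^2\eta}{D},\qquad(\mu\times\mu)(B_2(\eta))\le\frac{C\Lambda^2\sqrt\eta}{D^2}.$$

**Proof** Let $I$ be weakly $\eta$-heavy with $|I|\le2$. Apply Lemma 4 to the span $U$ of $1$ and $\phi_a$, $a\in I$. We work in $L^2(w\nu)$. Let $\Pi$ be the orthogonal projector onto the span of $\phi_y$, $y\in W\cup W'$. For unit vectors $h\in U$ and $g\in L^2(w\nu)$,
$$\int|\langle\phi_xh,g\rangle|^2d\mu(x)=\sum_\xi(w\nu)^2|h|^2|g|^2\le96/D .$$
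Multiplication by $\phi_x$ is unitary, and the law of $W\cup W'$ is translation-invariant. Letting $g$ run over an orthonormal basis of the range of $\Pi$, we get
$$\mathbb E\|\Pi h\|^2=\mathbb E\int\|\Pi(\phi_xh)\|^2d\mu(x)\le192M/D .$$
Sum this over an orthonormal basis of the image of $U$ in $L^2(w\nu)$ and apply Markov's inequality. Outside an event of probability at most $1152M/D<1/4$, we have $\|\Pi h\|^2\le\|h\|^2/2$ for all $h\in U$.

Some realization therefore has both this property and $\Delta(I\cup W\cup W')<\eta$. Since $w\le1$, there is then a function $\psi=1-\sum_{a\in I}\kappa_a\phi_a$ with $\|\psi-\Pi\psi\|<\eta$. Hence $\|\psi\|^2\le2\eta^2$, and
$$\nu\{|\psi|>8\eta\}\le\nu\{w<1\}+2/64\le1/16. \tag{5}$$

Equation (5) is impossible if $I$ is empty. If $I=\{a\}$, it gives $|\kappa_a|\ge1/2$. Any two values of $\phi_a$ on $\{|\psi|\le8\eta\}$ then differ by at most $32\eta$. Thus $B_1(\eta)\subset T(32\eta)$, and Lemma 3 gives the first bound.

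Let $I=\{a,b\}$ with $|\kappa_a|\ge|\kappa_b|$. Then $2|\kappa_a|\ge1-8\eta\ge8\eta$. On $\{|\psi|\le8\eta\}$,
$$\big||1-\kappa_a\phi_a|^2-|\kappa_b|^2\big|\le8\eta(2|\kappa_b|+8\eta)\le32\eta|\kappa_a| .$$
On this set, $\cos\arg(\kappa_a\phi_a)$ thus lies in an interval of length $32\eta$. Since $|\cos t-\cos t'|\ge2(t-t')^2/\pi^2$ on $[0,\pi]$, the values $|\arg(\kappa_a\phi_a)|$ lie in an interval of length $4\pi\sqrt\eta$. Hence $a\in T(7\sqrt\eta)$.

Finally, let $a\notin B_1(\eta)$. The set of $b$ for which $\{a,b\}$ is $\eta$-heavy has measure at most $1/M$. Otherwise $W'$ would meet it with probability at least $1-e^{-1}>1/2$, and $\{a\}$ would be weakly $\eta$-heavy. Consequently $(\mu\times\mu)(B_2(\eta))\le2\mu(T(7\sqrt\eta))/M$, and Lemma 3 gives the second bound. □

The following proof is the spread approximation argument of [10].

**Lemma 6:** Let $Y$ consist of $\ell-1$ independent points with law $\mu$. The probability that $\Delta(Y)<\eta$ while $Y$ has no $\eta$-heavy subset of size at most 2 is at most $C(\rho\Lambda)^3$.

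**Proof** Put $m=\ell-1$. A repeated point has probability at most $\ell^2/|\Omega|\le\rho^3$. It remains to bound the density of the family $\mathcal F$ of $m$-element sets having the two stated properties. Put $r=C_0|\Omega|\log(2m)/M$, so that $rm/|\Omega|\le C\rho\Lambda$. We may assume that $\mathcal F$ is non-empty and $rm/|\Omega|\le1$.

Let $\mathcal F_I=\{Y\setminus I:I\subset Y\in\mathcal F\}$, and choose $I$ maximizing $r^{|I|}|\mathcal F_I|$. By maximality, $\mathcal F_I$ is $r$-spread. Theorem 2 shows that $I\cup W$ contains a member of $\mathcal F$ with probability at least $1/2$. Since $\Delta$ does not increase when points are added, $I$ is $\eta$-heavy. As $I$ lies in a member of $\mathcal F$, we have $|I|\ge3$. Therefore
$$|\mathcal F|\le r^{|I|}\binom{|\Omega|-|I|}{m-|I|}\le\Big(\frac{rm}{|\Omega|}\Big)^{3}\binom{|\Omega|}{m},$$
as required. □

Let $x_1,\dots,x_\ell$ be independent with law $\mu$, and let $G=(k(x_j-x_i))_{i,j}$. Then $\boldsymbol c^*G\boldsymbol c=\|\sum_ic_i\phi_{x_i}\|_{L^2(\nu)}^2$. With $\boldsymbol 1$ the vector of ones, put
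$$H=G-I_\ell,\qquad\boldsymbol y=\boldsymbol 1-H\boldsymbol 1,\qquad\boldsymbol z=H^2\boldsymbol 1 .$$
These vectors satisfy
$$\boldsymbol 1=G\boldsymbol y+\boldsymbol z. \tag{6}$$

**Lemma 7:** We have $\mathbb E|y_i|^2\le2$ and $\mathbb E|z_i|\le3\rho$. The conditional expectation of $|z_i|^2$, given $x_i$ and at most two other specified points, is at most $C$.

**Proof** By translation, we may take $x_i=0$. All indices below differ from $i$. Equation (3) gives $\mathbb E|y_i|^2\le1+\rho$. With $h(x,x')=k(x)k(x'-x)$,
$$z_i=\sum_j|k(x_j)|^2+\sum_{j\ne l}h(x_j,x_l).$$
The first sum has mean at most $\rho$.

Since $h$ has mean zero in its second variable, $\mathbb E[h(x_j,x_l)\overline{h(x_{j'},x_{l'})}]$ vanishes except in two cases. If $\{j,l\}=\{j',l'\}$, its modulus is at most $D^{-2}$. If $l=l'$ and $j\ne j'$, it equals $\sum\nu(\xi)^4\le D^{-3}$. Thus the double sum has second moment at most $2\rho^2+\rho^3\le3\rho^2$, and $\mathbb E|z_i|\le3\rho$.

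Now fix at most two other points. Then $z_i$ splits into a bounded number of terms of modulus at most one, the double sum over the free indices, and a bounded number of single sums over a free index. Each single sum has independent terms whose means and second moments are at most $1/D$ in modulus. Its second moment is therefore at most $\rho+\rho^2$, which proves the last assertion. □

**Theorem 4:** There is an absolute constant $C_1$ with the following property. Let $\ell\ge2$ and
$$D_\ell=C_1\ell^{4/3}\log^2\ell .$$
Let $b:\mathbf Z^d\setminus\{0\}\to[0,1]$ be summable with $\sum b>D_\ell$, and let $x_1,\dots,x_\ell$ be independent and uniform on $\mathbf T^d$. With probability at least $1/2$,
$$\Big|\sum_ic_i\Big|^2\le\sum_{\zeta\ne0}b(\zeta)\Big|\sum_ic_i\chi_\zeta(x_i)\Big|^2\quad\text{for all }\boldsymbol c\in\mathbf C^\ell .$$

**Proof** Put $D=D_\ell$ and choose a finitely supported probability measure $\nu$ with $D\nu\le b$. It suffices to prove that the event
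$$|\boldsymbol 1^*\boldsymbol c|^2\le D\,\boldsymbol c^*G\boldsymbol c\quad\text{for all }\boldsymbol c \tag{7}$$
has probability at least $1/2$. This event is closed in $(\mathbf T^d)^\ell$, and the grid measures converge weakly to the uniform measure as $Q\to\infty$. By the portmanteau theorem, we may draw the points from $\mu$.

Put $\theta=\ell D^{-3/4}$. Taking $C_1$ large ensures $D\ge\max(10^{10},\ell)$ and makes $\theta\Lambda^{3/2}$ as small as we wish, uniformly in $\ell\ge2$.

Let $\mathcal S$ consist of the numbers $\eta_02^{-j}$, $j\ge0$, that exceed $D^{-1/2}/2$. It has at most $C\Lambda$ elements, and its least element $\eta_*$ is at most $D^{-1/2}$. Let
$$\Delta_i=\Delta(\{x_j-x_i:j\ne i\}),$$
which is the distance from $\phi_{x_i}$ to the span of the other feature vectors. With $j,l$ ranging over indices other than $i$, put
$$Z_i(\eta)=\#\{j:x_j-x_i\in B_1(\eta)\}+\#\{(j,l):j\ne l,\ (x_j-x_i,x_l-x_i)\in B_2(\eta)\}.$$
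Each event counted here depends only on $x_i$ and at most two other points. Lemmas 5 and 7 therefore give
$$\mathbb E\big[(1+|z_i|)Z_i(\eta)\big]\le C\Lambda^2(\rho\eta+\rho^2\sqrt\eta),\qquad\eta\in\mathcal S. \tag{8}$$

Let $\mathcal G$ be the event that, for every $i$, we have $Z_i(\eta_*)=0$, and $Z_i(\eta)\ge1$ for all $\eta\in\mathcal S$ with $\eta>\Delta_i$. An $\eta$-heavy subset of $\{x_j-x_i:j\neq i\}$ of size at most 2 forces $Z_i(\eta)\ge1$. By Lemma 6 and Eq. (8),
$$\Pr(\mathcal G^c)\le C\ell\rho^3\Lambda^4+C\ell\Lambda^2(\rho D^{-1/2}+\rho^2D^{-1/4})=C\big(\theta^4\Lambda^4+\theta^2\Lambda^2+\theta^3\Lambda^2\big).$$
This is at most $1/4$ for large $C_1$.

On $\mathcal G$, we have $\Delta_i\ge\eta_*$. If $\Delta_i<\eta_0$, the least $\eta\in\mathcal S$ exceeding $\Delta_i$ satisfies $\Delta_i\ge\eta/2$ and $Z_i(\eta)\geq1$. Hence, on $\mathcal G$,
$$\frac1{\Delta_i}\le V_i:=\frac1{\eta_0}+\sum_{\eta\in\mathcal S}\frac{2Z_i(\eta)}\eta .$$
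Since $|c_i|\Delta_i\le(\boldsymbol c^*G\boldsymbol c)^{1/2}$, Eq. (6) yields, on $\mathcal G$ and for all $\boldsymbol c$,
$$|\boldsymbol 1^*\boldsymbol c|\le V(\boldsymbol c^*G\boldsymbol c)^{1/2},\qquad V=(\boldsymbol y^*G\boldsymbol y)^{1/2}+\sum_i|z_i|V_i .$$
By Lemma 7, $\mathbb E[\boldsymbol y^*G\boldsymbol y]=\mathbb E[\boldsymbol y^*(\boldsymbol 1-\boldsymbol z)]\le C\ell$. Together with $\mathbb E|z_i|\le3\rho$ and Eq. (8), this gives
$$\mathbb EV\le C\big(\sqrt\ell+\ell\rho\Lambda^3+\ell\rho^2D^{1/4}\Lambda^2\big)\le C\sqrt D\,\big(\theta^{1/2}+\theta^2\Lambda^3+\theta^3\Lambda^2\big).$$
For large $C_1$, Markov's inequality gives $\Pr\{V>\sqrt D\}\le1/4$. Thus Eq. (7) holds with probability at least $1/2$. □

## 5. Analyses on Sample Sizes of the Two Regressors

We compare the regressors one frequency at a time. Fix $\ell\ge2$ and $\xi\in\Xi$, and define
$$\sigma(\zeta)=\frac{s_u(\xi-\zeta)}{s_u(\xi)},\qquad\mathcal D(t)=\sum_{\zeta\ne0}\min\{1,\sigma(\zeta)/t\}.$$
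Let $t_\xi$ be the supremum of the $t\in(0,1]$ with $\mathcal D(t)>n^2D_\ell$, and let $t_\xi=0$ if there is no such $t$.

**Lemma 8:** We have
$$t_\xi\le4\sum_pR_p(\xi,\ell),\qquad t_\xi\le\frac4{\alpha_*}\sqrt{R_e(\xi,\ell)R_m(\xi,\ell)} .$$

**Proof** Let $0<t\le1$ and $\mathcal D(t)>n^2D_\ell$. Put $\beta_p=\alpha_ps_p/s_u$, with $\beta_p=1/n$ where $s_u=0$. Since $\sum_p\beta_p^2\ge1/n$, there is an index $p$ for which
$$b(\zeta)=\beta_p(\xi-\zeta)^2\min\{1,\sigma(\zeta)/t\}$$
satisfies $\sum_{\zeta\ne0}b(\zeta)>D_\ell$.

For each $q$, let $h_q=\chi_\xi-P_q\chi_\xi$. Write
$$P_p\chi_\xi=\frac1{s_p(\xi)}\sum_ic_i\chi_\xi(x_i)K_p(\cdot,x_i),\qquad S(\zeta)=\sum_ic_i\chi_\zeta(x_i).$$
The Fourier coefficient of $P_p\chi_\xi$ at $\xi-\zeta$ is $S(\zeta)s_p(\xi-\zeta)/s_p(\xi)$. Hence
$$\begin{aligned}
s_u(\xi)\|h_p\|_u^2&=|1-S(0)|^2+\sum_{\zeta\ne0}\frac{\beta_p(\xi-\zeta)^2}{\beta_p(\xi)^2}\sigma(\zeta)|S(\zeta)|^2,\\
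s_p(\xi)\|h_p\|_p^2&=|1-S(0)|^2+\sum_{\zeta\ne0}\frac{\beta_p(\xi-\zeta)}{\beta_p(\xi)}\sigma(\zeta)|S(\zeta)|^2 .
\end{aligned}$$
As $\beta_p\le1$, both sums are at least $t\sum b(\zeta)|S(\zeta)|^2$. By Theorem 4, with probability at least $1/2$ both left-hand sides are at least
$$|1-S(0)|^2+t|S(0)|^2\ge\frac t{1+t}\ge\frac t2 .$$
Their expectations are thus at least $t/4$. In particular, $R_p(\xi,\ell)\ge t/4$.

For the second inequality, orthogonality gives $\hat h_q(\xi)=s_q(\xi)\|h_q\|_q^2\ge0$ for every $q$. The ensemble residual $h=\sum_q\alpha_qh_q$ therefore satisfies $\mathbb E\hat h(\xi)\ge\alpha_*t/4$. Since $h$ vanishes on $X$,
$$\hat h(\xi)=s_u(\xi)\langle h,\chi_\xi-P_u\chi_\xi\rangle_u .$$
The Schwarz inequality gives $\mathbb E\hat h(\xi)\le\sqrt{R_e(\xi,\ell)R_m(\xi,\ell)}$. Taking the supremum over $t$ proves both claims. □

**Lemma 9:** Suppose that $t_\xi<1$. Let $j\ge1$, $0<\delta<1$ and $B=1+jn^2D_\ell$. If $N\ge CB\log(B/\delta)$, then
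$$R_m(\xi,N)\le4t_\xi/j+\delta .$$

**Proof** Let $t_\xi<t\le1$ and $\tau=s_u(\xi)t/j$. Then $\sum\min\{1,s_u/\tau\}\le1+j\mathcal D(t)\le B$. By Theorem 1, $s_u(\xi)\|\chi_\xi-P_u\chi_\xi\|_u^2\le4t/j$ with probability at least $1-\delta$. This quantity never exceeds one. Take expectations and let $t\downarrow t_\xi$. □

We can now state the main result.

**Theorem 5:** There is an absolute constant $C_2$ with the following property. Let $K_1,\dots,K_n$ be translation-invariant kernels on $\mathbf T^d$, let $f\in L$, and let the inputs be independent and uniform. For $\ell\ge2$ and $0<\varepsilon<1$, put
$$N_0=C_2\,n^2\ell^{4/3}\log^3(n\ell/\varepsilon).$$

1) If $N\ge\varepsilon^{-1/2}N_0$, then
$$\mathcal E_m(N)\le\frac{16}{\alpha_*^2}\,\mathcal E_e(\ell)+\varepsilon\|f\|_u^2. \tag{9}$$

2) If $N\ge N_0$, then
$$\mathcal E_m(N)\le16\min\Big\{\sum_p\mathcal E_p(\ell),\ \frac{\sqrt{\mathcal E_e(\ell)\mathcal E_m(\ell)}}{\alpha_*}\Big\}+\varepsilon\|f\|_u^2. \tag{10}$$

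**Proof** In case 1), Lemma 9 with $j=\sqrt{8/\varepsilon}$ and $\delta=\varepsilon/2$ gives
$$R_m(\xi,N)\le t_\xi^2+4/j^2+\varepsilon/2=t_\xi^2+\varepsilon .$$
In case 2), it gives $R_m(\xi,N)\le4t_\xi+\varepsilon$ with $j=1$ and $\delta=\varepsilon$. Both conclusions also hold when $t_\xi=1$, since $R_m\le1$.

Now insert Lemma 8, using $R_m(\xi,\ell)\le1$ in case 1), and sum over $\xi$ by Lemma 1. The weights in that sum add up to $\|f\|_u^2$. For the second entry of the minimum in Eq. (10), apply the Schwarz inequality to the sum. □

Next, we turn to convergence rates. Define the convergence exponents
$$r_\bullet=\liminf_{\ell\to\infty}\frac{\log(1/\mathcal E_\bullet(\ell))}{\log\ell}\in[0,\infty].$$

**Corollary 1:** Fix translation-invariant kernels on $\mathbf T^d$ and $f\in L$. There is a proper linear subspace of $\mathbf R^n$ such that
$$r_e\le\tfrac43\,r_m$$
for every positive weight vector outside it. For every positive weight vector, $r_e\le\frac53r_m$.

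**Proof** Use Eq. (10) with $\ell=\lfloor N^{a}\rfloor$ and $\varepsilon=N^{-a'}$, where $0<a<3/4$ and $a'>0$. Letting $a\uparrow3/4$ and $a'\to\infty$ gives
$$r_m\ge\tfrac34\,r_0,\qquad r_m\ge\tfrac38(r_e+r_m),\qquad\text{where }r_0=\min_pr_p .$$
The second inequality proves the last assertion. If $r_0=\infty$, the first proves the other assertion.

Suppose that $r_0<\infty$. The norms $\|\cdot\|_u$ for different positive weights are equivalent. For $\boldsymbol\gamma\in\mathbf R^n$, the convergence exponent $r(\boldsymbol\gamma)$ of $\mathbb E\|\sum_p\gamma_p(f-P_pf)\|_u^2$ is thus independent of the weights, and so is $r_0$. By the triangle inequality, $\{\boldsymbol\gamma:r(\boldsymbol\gamma)>r_0\}$ is a linear subspace. It omits a coordinate vector, so it is proper. For $\boldsymbol\alpha$ outside it, $r_e=r(\boldsymbol\alpha)\le r_0\le\frac43r_m$. □

Combining Corollary 1 with Theorem 3, we obtain $r_m\le r_e\le\frac43r_m$ whenever Eq. (2) holds and the weights are not exceptional. For two kernels, at most one weight vector is exceptional.

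## 6. Examples

In this section, we show that the exponent $4/3$ is attained, and that Theorem 5 fails if the torus is replaced by the Boolean cube or translation invariance is dropped.

In every example, $f=1$, and $f$ represents integration against the uniform measure in each $\mathcal H_{K_p}$. Equivalently, $\int K_p(\cdot,y)\,dy=1$. The same is then true for $K_u$, so Eq. (2) holds with all norms equal to one. We bound $E_m$ by the classical method of fooling functions (see [7]). If $g\in\mathcal H_{K_u}$ vanishes on $X$ and has mean one, then $\langle f-P_uf,g\rangle_u=1$, and hence
$$E_m\ge\|g\|_u^{-2}. \tag{11}$$

### 6.1 Example Attaining the Exponent 4/3

Let $\Gamma_1$ be the set of odd integers and $\Gamma_2=2\Gamma_1$. For $A>0$, define on $\mathbf T$
$$K_p(x,y)=1+A\sum_{\xi\in\Gamma_p}|\xi|^{-3}\chi_\xi(x-y),\qquad p=1,2. \tag{12}$$

**Theorem 6:** For the kernels in Eq. (12), $f=1$, any positive weights, $\ell\ge2$ and $N\ge1$,
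$$\mathcal E_e(\ell)\le\frac{CA\log\ell}{\ell^4},\qquad\mathcal E_m(N)\ge\Big(1+\frac{CN^3}{\alpha_*A}\Big)^{-1}.$$
Moreover, $r_e=4$ and $r_m=3$.

**Proof** We begin with the ensemble. Put $a_1=1/2$ and $a_2=1/4$, so that $\chi_\xi(a_p)=-1$ for $\xi\in\Gamma_p$. Fix $p$ and put $m=\lfloor\ell/2\rfloor$. Let $\delta$ be the least distance between $x_j$ and $x_i+a_p$ over $i\le m<j$. Approximating $f$ by $(K_p(\cdot,x_i)+K_p(\cdot,x_j))/2$ for a minimizing pair gives
$$\|f-P_pf\|_p^2\le A\sum_{\xi\in\Gamma_p}\frac{\sin^2(\pi\xi\delta)}{|\xi|^3}\le CA(\delta^2\log\ell+\ell^{-4}), \tag{13}$$
where the sum is split at $|\xi|=\ell^2$.

Divide the circle into $m$ equal arcs. The first $m$ inputs occupy fewer than $m/4$ arcs with probability at most $2^m4^{-m}$. Otherwise, their $\tau$-neighborhood has measure at least $m\tau/4$ for $\tau\le1/m$. Hence
$$\Pr\{\delta>\tau\}\le2^{-m}+e^{-m^2\tau/4},\qquad0<\tau\le1/m .$$
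Integrating, with the bound at $1/m$ used for larger $\tau$, gives $\mathbb E\delta^2\le C\ell^{-4}$. Equations (1) and (13) prove the first bound.

For the multiple kernel regressor, let $X$ have $N$ points and put
$$\lambda(x)=\max_{0\le j\le3}\operatorname{dist}(x+j/4,X).$$
This function is 1-Lipschitz and, almost surely, positive everywhere. On each arc $[a,a']$ between consecutive inputs, define
$$v(x)=\frac{(x-a)^2(a'-x)^2}{(a'-a)^2}.$$
Then $v$ has a Lipschitz derivative on the circle, and
$$\tfrac14\operatorname{dist}(x,X)^2\le v(x)\le\operatorname{dist}(x,X)^2,\qquad|v'(x)|\le2\operatorname{dist}(x,X),\qquad|v''|\le2\ \text{ a.e.}$$
Put
$$g(x)=\frac{4v(x)}{\sum_{j=0}^3v(x+j/4)} .$$
This function vanishes on $X$ and satisfies $\sum_{j=0}^3g(x+j/4)=4$. Thus $\hat g(0)=1$, and all its other frequencies lie in $\mathbf Z\setminus4\mathbf Z=\Gamma_1\cup\Gamma_2$.

The denominator of $g$ is at least $\lambda^2/4$, so the quotient rule gives $|g''|\le C\lambda^{-2}$ almost everywhere. We use this for $h\le\lambda(x)/2$, and $0\le g\le4$ for larger $h$, to get
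$$|g(x+h)-2g(x)+g(x-h)|\le C\min\{1,h^2/\lambda(x)^2\}.$$
The integral $\int_0^\infty\sin^4(\pi\xi h)h^{-4}dh$ is a positive constant times $|\xi|^3$. Parseval's identity therefore yields
$$\sum_\xi|\xi|^3|\hat g(\xi)|^2=C\int_{\mathbf T}\int_0^\infty\frac{|g(x+h)-2g(x)+g(x-h)|^2}{h^4}\,dh\,dx\le C\int_{\mathbf T}\frac{dx}{\lambda(x)^{3}} .$$
For $\tau<1/8$, the event $\lambda(x)\le\tau$ requires an input in each of four disjoint arcs of length $2\tau$. Its probability is at most $(2N\tau)^4$, and so
$$\mathbb E\lambda(x)^{-3}\le\int_0^{1/(8N)}3\tau^{-4}(2N\tau)^4d\tau+(8N)^3\le CN^3 .$$
Consequently $\mathbb E\|g\|_u^2\le1+CN^3/(\alpha_*A)$. Equation (11) and Jensen's inequality prove the second bound.

The two bounds give $r_e\ge4$ and $r_m\le3$. The residuals $f-P_1f$ and $f-P_2f$ share only the frequency zero, where both coefficients are non-negative. Hence $\mathcal E_e\ge\sum_p\alpha_p^2\mathcal E_p$, and Eq. (10) gives $r_m\ge\frac34r_e$ as in the proof of Corollary 1. This forces $r_e=4$ and $r_m=3$. □

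Theorem 6 shows that the constant $4/3$ in Corollary 1 is optimal. It also shows sharpness at fixed accuracy. With equal weights and $A=\ell^4/\log^2\ell$, we have, as $\ell\to\infty$,
$$\mathcal E_e(\ell)\to0,\qquad\mathcal E_m(N)\to1\quad\text{for }N\le\ell^{4/3}/\log\ell .$$
Thus the dependence on $\ell$ in Theorem 5 is optimal up to logarithmic factors. The same example works on $\mathbf T^d$, with kernels depending only on the first coordinate.

### 6.2 Example on the Boolean Cube

Fix $n\ge2$ and positive weights, and let $d\to\infty$. On $\{\pm1\}^d$ with uniform inputs, consider the translation-invariant kernels
$$K_p(x,y)=1+\sum_{S\ni p}\ \prod_{i\in S}x_iy_i,\qquad p=1,\dots,n,$$
where $S$ ranges over subsets of $\{1,\dots,d\}$. If two inputs differ exactly in coordinate $p$, then $P_pf=f$. These $\binom\ell2$ events are pairwise independent and have probability $2^{-d}$. Chebyshev's inequality and Eq. (1) give $\mathcal E_e(\ell)\le2^d/\binom\ell2$, which tends to zero if $\ell/2^{d/2}\to\infty$.

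Partition the cube into blocks of size $2^n$ by fixing the last $d-n$ coordinates. The space $\mathcal H_{K_u}$ consists of the functions having the same mean on every block. The probability that $N$ inputs fill some block is at most $2^d(N2^{-d})^{2^n}$. Otherwise, let $g$ vanish on $X$ and be constant on the rest of each block, with block mean one. Then
$$\|g\|_u^2\le1+\alpha_*^{-1}8^nN2^{-d}.$$
By Eq. (11), $\mathcal E_m(N)\to1$ if $N=o(2^{d(1-2^{-n})})$. An analogue of Eq. (9) on the cube therefore needs an exponent of at least $2-2^{1-n}\ge3/2$.

### 6.3 Example without Translation Invariance

Let $J_1,J_2\subset\mathbf T$ be disjoint closed arcs of length $1/4$. Equip the real Sobolev space $H^1(\mathbf T)$ with the squared norm $(\int h)^2+A^{-1}\int(h')^2$. Let $\mathcal H_{K_p}$ be the closed subspace of functions $h$ with $h(x)=\int_{\mathbf T}h$ for all $x\in J_p$. Then $K_p(\cdot,x)=1$ for $x\in J_p$, and Eq. (1) gives
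$$\mathcal E_e(\ell)\le(3/4)^\ell\qquad\text{for every }A.$$

Given $X$, take a smooth function $h$ of mean zero that equals $-1$ on $X$. Write $h=h_1+h_2$, where $h_p$ has mean zero and vanishes on $J_p$. This is possible by a partition of unity, followed by a correction of the means supported outside $J_1\cup J_2$. For $g=1+h$, the inequality for the norm of a sum of kernels [1, Lemmas 3 and 4] gives
$$\|g\|_u^2\le\sum_p\alpha_p\|1+h_p/\alpha_p\|_p^2\to1\qquad(A\to\infty).$$
By Eq. (11) and dominated convergence, $\mathcal E_m(N)\to1$ for every fixed $N$. Hence no sample size independent of the kernels can ensure Eq. (9) without translation invariance.

## 7. Conclusion

In this paper, we measured the advantage of the ensemble kernel regressor in terms of sample size, for translation-invariant kernels on a torus, fixed positive weights, and noise-free data at independent uniform inputs. At fixed relative accuracy and up to a weight-dependent factor in the error, the multiple kernel regressor catches up with $\ell^{4/3}$ samples, apart from logarithms. Two kernels satisfying the invariant metric condition of [1] already force this exponent. The same number is the largest possible ratio of the convergence exponents for non-exceptional weights. We have not determined the optimal logarithmic factors, nor whether exceptional weights can give a ratio between $4/3$ and $5/3$.

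## References

[1] A. Tanaka, H. Takebayashi, I. Takigawa, H. Imai, and M. Kudo, "Ensemble and multiple kernel regressors: Which is better?," IEICE Trans. Fundamentals, vol.E98-A, no.11, pp.2315–2324, 2015.

[2] A. Tanaka, I. Takigawa, H. Imai, and M. Kudo, "Theoretical analyses on ensemble and multiple kernel regressors," Proc. 6th Asian Conference on Machine Learning, PMLR, vol.39, pp.1–15, 2015.

[3] A. Tanaka and H. Imai, "Theoretical analyses on 2-norm-based multiple kernel regressors," IEICE Trans. Fundamentals, vol.E100-A, no.3, pp.877–887, 2017.

[4] C. Cortes, M. Mohri, and A. Rostamizadeh, "Ensembles of kernel predictors," Proc. Uncertainty in Artificial Intelligence, 2011, arXiv:1202.3712.

[5] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," J. Machine Learning Research, vol.18, no.21, pp.1–38, 2017.

[6] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, "Lower bounds for the error of quadrature formulas for Hilbert spaces," J. Complexity, vol.65, 2021, arXiv:2004.00274.

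[7] D. Krieg and J. Vybíral, "New lower bounds for the integration of periodic functions," arXiv:2302.02639, 2023.

[8] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," Ann. of Math., vol.194, no.3, pp.795–815, 2021.

[9] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," Ann. of Math., vol.194, no.2, pp.475–495, 2021.

[10] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," Adv. Math., vol.445, 2024, arXiv:2203.13379.

[11] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," Proc. Innovations in Theoretical Computer Science, pp.181–190, 2015.

[12] S. Hart, "A note on the edges of the n-cube," Discrete Math., vol.14, pp.157–163, 1976.

[13] J.M. Hammersley and K.W. Morton, "A new Monte Carlo technique: Antithetic variates," Proc. Cambridge Philos. Soc., vol.52, pp.449–475, 1956.
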